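# Linear Convergence of the Optimized Gradient Method with and without Adaptive Restart

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimized gradient method (OGM) has the best possible worst-case bound for smooth convex minimization, but its secondary sequence can keep overshooting the minimizer. On quadratics the persistent overshoot does not reach the primary sequence. Kim and Fessler equipped OGM with two restart tests and with a test that decreases its over-relaxation. This paper asks which of these tests make the primary sequence converge linearly on general smooth strongly convex functions. We first find the exact worst-case order without any test. After $N$ steps it is $N^{-3}$ if the condition number is at most $2$, and $N^{-2}$ otherwise. We then show that function restart leaves the best iterate at order $N^{-3}$, whereas gradient restart and decreasing the over-relaxation each yield linear convergence. Finally, we propose a scheme that keeps the exactly optimal bound of OGM for every $N$ and also converges at the accelerated linear rate, without knowing the strong convexity parameter.

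## 1 Introduction

The strong convexity parameter $\mu$ of a cost function is rarely known, so a first-order method should benefit from it without being told its value. Nesterov's fast gradient method (FGM) [2] does so to some extent. It converges linearly on strongly convex functions, both in its plain form [8, 9] and with the gradient restart of O'Donoghue and Candès [3, 10]. (See [11] for when that restart fails to occur.)

OGM [4, 5] adds an over-relaxation term to FGM and exactly attains the optimal bound for high-dimensional smooth convex problems [6]. Its drawback is that its secondary sequence oscillates and converges sublinearly even on $f(x)=Lx^2/2$ [7]. Kim and Fessler [1] analyzed this overshoot for quadratics and found that the responsible mode is absent from the primary sequence. They therefore used function restart (FR) and gradient restart (GR) interchangeably. They reserved their third scheme, which decreases the over-relaxation (GD$\gamma$), for cases where the secondary sequence is the output.

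This paper asks whether the overshoot remains harmless beyond quadratics, and which schemes remove it. Table 1 gives the answer. The overshoot stores part of the initial error, and a nonquadratic function can pass this error back to the primary sequence. FR does not prevent this, even for a one-dimensional regularized logistic loss. We know of no earlier bounds of these kinds for OGM.

**Table 1.** Worst-case cost function error of the primary sequence after $N$ steps, for fixed $0<\mu<L$.

| Scheme | Best iterate | Last iterate | Theorem |
|---|---|---|---|
| None, $L/\mu\le2$ | $\Theta(N^{-3})$ | $\Theta(N^{-3})$ | 1 |
| None, $L/\mu>2$ | $\Theta(N^{-3})$ | $\Theta(N^{-2})$ | 1 |
| FR | $\Theta(N^{-3})$ | $\Omega(N^{-3})$ | 2 |
| GR | linear | linear | 3 |
| GD$\gamma$, with or without restart | linear | linear | 4 |

It is then natural to ask whether exact optimality can coexist with fast linear convergence. For fixed-step methods it cannot, because OGM is the only exactly optimal one [19] and it attains its bound on $Lx^2/2$. Methods that adapt to an unknown $\mu$ reach the accelerated rate [12–15], but their guarantees for convex functions lose constant or logarithmic factors. Methods with memory can improve the guarantee of OGM at run time [16, 17], and their restarted versions converge linearly [18], but the optimal guarantee then applies to each epoch separately. Theorem 5 gives what is, to our knowledge, the first method with both the exactly optimal bound and the accelerated rate.

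Sec. 2 reviews the algorithm and collects basic inequalities. Sec. 3 analyzes it with no adaptive scheme, and Sec. 4 treats the three schemes of [1]. Sec. 5 presents the proposed scheme, and Sec. 6 concludes.

## 2 Problem and Methods

### 2.1 Smooth and Strongly Convex Problem

Let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient on $\mathbb R^d$, with $d$ arbitrary. Let $x_*$ be a minimizer, $R:=\|x_0-x_*\|$ and $q:=\mu/L<1$. We scale so that $L=1$, and in proofs we translate so that $x_*=0$ and $f(x_*)=0$. Put
$$\ell:=1-q,\qquad m:=q/\ell,\qquad x^+:=x-\nabla f(x).$$
We assume $q>0$ until Sec. 5. The letters $C,c$ denote positive absolute constants whose values may change. Constants in $\Theta(\cdot)$ may depend on $q$.

### 2.2 Review of OGM′ and Its Adaptive Schemes

Alg. 1 is the horizon-free version OGM′ with the schemes of [1]. Here $g_k:=\nabla f(x_k)$.

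> **Algorithm 1** [1, Alg. 2]. Input: $x_{-1}=x_0=y_0$, $t_0=\sigma=1$, $\bar\sigma\in[0,1]$. For $k\ge0$:
> 1. $y_{k+1}=x_k-g_k$.
> 2. If the restart test holds, set $t_k=1$ and $\sigma=1$. Otherwise, if $\langle g_k,g_{k-1}\rangle<0$, replace $\sigma$ by $\bar\sigma\sigma$.
> 3. $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$, $\ \beta_k=(t_k-1)/t_{k+1}$, $\ \gamma_k=\sigma t_k/t_{k+1}$.
> 4. $x_{k+1}=y_{k+1}+\beta_k(y_{k+1}-y_k)+\gamma_k(y_{k+1}-x_k)$.

The primary sequence is $\{y_k\}$ and the secondary sequence is $\{x_k\}$. The FR test is $f(y_{k+1})>f(y_k)$, and the GR test is $\langle g_k,y_{k+1}-y_k\rangle>0$. GD$\gamma$ is active when $\bar\sigma<1$.

A restart turns the current iteration into iteration $0$ of a fresh run from $x_k$. We call these runs *epochs*. Within an epoch we count from $0$, and $R$ refers to its starting point. An epoch of length $n$ consists of iterations $0,\dots,n-1$ and passes $x_n$ to the next epoch. With $t_{-1}:=0$,
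$$t_k^2-t_k=t_{k-1}^2,\qquad \tfrac{k+2}2\le t_k\le k+1,\qquad t_{k+1}-t_k<1,\qquad t_{k+1}-t_k\to\tfrac12 .$$

### 2.3 Basic Inequalities

Define the convex function
$$h(y):=\sup_x\big\{f(x)-\tfrac12\|\nabla f(x)\|^2+\langle\nabla f(x),y-x^+\rangle\big\}.$$
Taking $x=y$ shows that $f\le h$. The interpolation inequality for $\mathcal F_{q,1}$ [20, Thm. 4] gives $h(x^+)=f(x)-\frac12\|\nabla f(x)\|^2$, and it can be written as
$$h(u^+)\ge h(x^+)+\langle\nabla f(x),u^+-x^+\rangle+\tfrac m2\|u^+-x^+\|^2\quad\text{for all }u,x .$$
Let $h_k:=h(y_{k+1})$, $e_k:=\langle g_k,y_{k+1}\rangle$ and $\Delta_k:=y_{k+1}-y_k$. Then
$$\tfrac m2\|y_{k+1}\|^2\le h_k\le e_k-\tfrac m2\|y_{k+1}\|^2,\qquad h_k-h_{k-1}\le\langle g_k,\Delta_k\rangle-\tfrac m2\|\Delta_k\|^2\quad(k\ge1).\tag{1}$$
In particular, $m\|y_{k+1}\|^2\le e_k\le\|g_k\|^2/m$.

We also use $\Phi(x):=\frac12\|x\|^2-f(x)$. It is convex and $\ell$-smooth, with $\nabla\Phi(x)=x^+$ and $\min\Phi=\Phi(0)=0$. Hence
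$$\tfrac1{2\ell}\|y_{k+1}\|^2\le\Phi(x_k)\le\langle x_k,y_{k+1}\rangle\le e_k/q.\tag{2}$$

Within an epoch, let $\sigma_k$ be the value of $\sigma$ used in $\gamma_k$. It is nonincreasing in $k$. Put
$$G_k:=t_kg_k,\qquad z_k:=t_kx_k-(t_k-1)y_k,\qquad w_k:=z_k-G_k=y_{k+1}+(t_k-1)\Delta_k .$$
Step 4 says that $z_{k+1}=w_k-\sigma_kG_k$. The following potential is the usual one for OGM [21], adapted to a varying $\sigma$:
$$V_0:=R^2,\qquad V_{k+1}:=2(1+\sigma_k)t_k^2h_k+\|z_{k+1}\|^2 .$$

**Lemma 1.** *In an epoch of length $n$,*
$$V_k-V_{k+1}\ge(1+\sigma_k)m\|w_k\|^2+(1-\sigma_k^2)\|G_k\|^2\qquad(0\le k<n),\tag{3}$$
$$\|x_k\|^2\le\min\big\{(1-q/3)R^2,\ V_k/(qt_k^2)\big\}\qquad(1\le k\le n).\tag{4}$$

*Proof.* The Cauchy–Schwarz inequality gives $\|w_k\|^2\le t_k\|y_{k+1}\|^2+t_{k-1}^2\|\Delta_k\|^2$. So by (1),
$$\langle w_k,G_k\rangle=t_ke_k+t_{k-1}^2\langle g_k,\Delta_k\rangle\ge t_k^2h_k-t_{k-1}^2h_{k-1}+\tfrac m2\|w_k\|^2.\tag{5}$$
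Inserting this in $\|z_k\|^2-\|z_{k+1}\|^2=2(1+\sigma_k)\langle w_k,G_k\rangle+(1-\sigma_k^2)\|G_k\|^2$ proves (3).

Inequality (5) also gives $V_k\ge(1+m)\|w_k\|^2$, so $\|w_k\|^2\le\ell R^2$. Since $t_k^2y_{k+1}=t_{k-1}^2y_k+t_kw_k$, each $y_k$ with $k\ge1$ is a convex combination of the $w_j$. Thus $\|y_k\|^2\le\ell R^2$. Now $x_k=(1-1/t_k)y_k+z_k/t_k$, with $1-1/t_k\ge1/3$ and $\|z_k\|\le R$, which gives the first bound in (4). The second follows from $V_k\ge m(t_k-1)^2\|y_k\|^2+\|z_k\|^2$, the Cauchy–Schwarz inequality, and $1+1/m=1/q$. ∎

## 3 Analysis of OGM′ without Adaptive Schemes

This section takes $\bar\sigma=1$ and no restart. We measure the worst case over $f\in\mathcal F_{q,1}$ and $x_0$ by
$$E_N:=\sup\frac{f(y_N)-f(x_*)}{R^2},\qquad E_N^{\rm best}:=\sup\min_{1\le k\le N}\frac{f(y_k)-f(x_*)}{R^2}.$$

**Theorem 1.** *For every $q\in(0,1)$, $E_N^{\rm best}=\Theta(N^{-3})$. Moreover, $E_N=\Theta(N^{-3})$ if $q\ge1/2$, and $E_N=\Theta(N^{-2})$ if $q<1/2$.*

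To follow the overshoot we remove its alternating sign. Let $\xi_k:=\pm(-1)^kx_k$ and $a_k:=\pm(-1)^ky_{k+1}$, with one common choice of sign. Step 4 becomes
$$\xi_{k+1}=\gamma_k\xi_k-(1+\beta_k+\gamma_k)a_k-\beta_ka_{k-1}.\tag{6}$$
Multiplying by $t_{k+1}$ and summing gives
$$t_k\xi_k=\xi_0-\sum_{j<k}\omega_{k,j}a_j,\qquad 0\le\omega_{k,j}\le4t_j,\tag{7}$$
where $\omega_{j+1,j}=t_{j+1}+2t_j-1$, and $\omega_{k,j}=2(t_{j+1}+t_j-1)$ for $k\ge j+2$.

### 3.1 Upper Bounds

Lemma 1 gives the known bound $E_N\le1/(4t_{N-1}^2)$ of [7]. Strong convexity improves it on average.

**Lemma 2.** *In an epoch of length $n$ with $\bar\sigma=1$,*
$$\sum_{k<n}t_k^2e_k\le\frac{R^2}{q^2},\qquad\text{and hence}\qquad\min_{1\le k\le n}f(y_k)\le\frac{12R^2}{q^2n^3}.$$

*Proof.* We have $t_k^2e_k=\langle w_k,G_k\rangle+(t_k-1)\langle G_k,y_k\rangle$, and the last term vanishes for $k=0$. For $k\ge1$, use $G_k=w_{k-1}-w_k-G_{k-1}$ and $\langle G_{k-1},y_k\rangle\ge mt_{k-1}\|y_k\|^2$ to get
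$$(t_k-1)\langle G_k,y_k\rangle\le\frac{\|w_{k-1}-w_k\|^2}{4m}\le\frac{\|w_{k-1}\|^2+\|w_k\|^2}{2m}.$$
Now $4\sum_{k<n}\langle w_k,G_k\rangle=R^2-\|z_n\|^2$, and $\sum_{k<n}\|w_k\|^2\le R^2/(2m)$ by (3). The sum is therefore at most $R^2/4+R^2/(2m^2)\le R^2/q^2$. Finally, $f(y_{k+1})\le e_k$ and $\sum_{k<n}t_k^2\ge n^3/12$. ∎

Now let $q\ge1/2$, so that $\Phi$ is $\frac12$-smooth. Write $\Phi_k:=\Phi(x_k)$. We compare iterates two steps apart, which amounts to using a Zames–Falb multiplier of lag two (cf. [22]). Applying (6) twice gives, for $k\ge2$,
$$\xi_{k+1}-\xi_{k-1}=-\Big(\frac1{\gamma_k\gamma_{k-1}}-1\Big)\xi_{k+1}-(3a_k+4a_{k-1}+a_{k-2})+r_k ,$$
where $\|r_k\|\le\frac Ck(\|a_k\|+\|a_{k-1}\|+\|a_{k-2}\|)$. Smoothness and convexity give
$$\Phi_{k+1}-\Phi_{k-1}\le\langle a_{k+1},\xi_{k+1}-\xi_{k-1}\rangle-\|a_{k+1}-a_{k-1}\|^2,$$
and $\langle a_{k+1},\xi_{k+1}\rangle\ge0$ by (2). Define
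$$U_k:=\Phi_k-\|a_k\|^2+\Phi_{k-1}-\|a_{k-1}\|^2+\tfrac12\big(\|a_k\|^2+\|a_k+a_{k-1}\|^2+\|a_k+a_{k-1}+a_{k-2}\|^2\big).$$
Expanding the squares shows that
$$U_{k+1}-U_k\le-\tfrac12\|a_{k+1}+a_k+a_{k-1}+a_{k-2}\|^2+\langle a_{k+1},r_k\rangle .$$

By (2), $\Phi_k\ge\|a_k\|^2$, and so
$$c\big(\|a_k\|^2+\|a_{k-1}\|^2+\|a_{k-2}\|^2\big)\le U_k\le C(e_k+e_{k-1}+e_{k-2}).$$
The left inequality gives $U_{k+1}-U_k\le\frac Ck\sqrt{U_kU_{k+1}}$, hence $\sqrt{U_{k+1}}\le(1+C/k)\sqrt{U_k}$. Thus $U_N\le CU_k$ whenever $2\le N/2\le k\le N$. The right inequality and Lemma 2 give $\sum_kk^2U_k\le CR^2$. Therefore $f(y_{N+1})\le\frac12\|a_N\|^2\le U_N\le CR^2/N^3$.

### 3.2 A Lower Bound of Order $N^{-3}$

Our examples use a standard construction. Let $\Psi$ be a maximum of finitely many affine functions, with $\Psi\ge\Psi(0)=0$, and set
$$f(x):=\tfrac12\|x\|^2-\min_v\big\{\Psi(v)+\tfrac\ell2\|x-v\|^2\big\}.\tag{8}$$
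The minimum is a Moreau envelope, so it is convex and $\ell$-smooth. Thus $f\in\mathcal F_{q,1}$, $x_*=0$, $f(0)=0$, and
$$x^+=y\quad\text{whenever}\quad y\in\partial\Psi(x-y/\ell).\tag{9}$$

For large $N$, take
$$s:=\frac1{8t_N^2},\qquad b^2:=\frac1{32mt_N^3},\qquad \Psi(v):=\max\{0,\ s|v_1|+bv_2\},\qquad x_0:=(1,b).$$
We claim that $y_{k+1}=((-1)^ks,\,b)$ for $0\le k\le N$. Suppose this holds before iteration $k$. Then step 4 and (7) give $x_k=((-1)^kr,\,b)$ with $t_kr\ge1-4st_{k-1}^2\ge\frac12$. For the claimed value of $y_{k+1}$,
$$x_k-y_{k+1}/\ell=\big((-1)^k(r-s/\ell),\,-mb\big).$$
For large $N$ we have $r-s/\ell\ge1/(4t_N)$, so $s(r-s/\ell)\ge mb^2$. The claim now follows from (9).

Since $f$ is even in its first coordinate,
$$f(y_1)=\dots=f(y_{N+1})\ge\frac{qb^2}2=\frac{\ell}{64t_N^3},\qquad R^2\le2.\tag{10}$$
This proves both lower bounds of order $N^{-3}$.

### 3.3 A Lower Bound of Order $N^{-2}$ When $q<1/2$

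The example has three coordinates. The first carries the overshoot, which keeps the even and odd iterates apart. The third is given a different curvature on even and odd steps, which makes it grow exponentially. A slow drift in the second makes these choices consistent with convexity.

Fix $\lambda\in(\frac12,\ell)$ and put $\eta:=1/\lambda-1/\ell\in(0,1)$. Let $n:=N-1$ be large. Call $k\in\{0,\dots,n\}$ *active* if $n-k$ is even, and *passive* otherwise. Choose the sign in (6) so that $\xi_k=x_k$ for active $k$. With $\varepsilon:=1/(16t_n^2)$, we prescribe $\xi_0=(1,0,\zeta)$ and
$$a_k=\varepsilon(1,-1,0)\quad\text{(passive)},\qquad a_k=(0,s_k,b_k),\ \ b_k:=\lambda\xi_{k,3}\quad\text{(active)}.$$
The points $\xi_k$ are then defined by (6). The numbers $\zeta$ and $s_k$ are chosen below.

**The third coordinate.** By (7), for active $k$,
$$b_{k+2}=-\frac{2\lambda(t_{k+1}+t_k-1)-t_k}{t_{k+2}}\,b_k .$$
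The fraction is positive and tends to $4\lambda-1>1$. So there are $\Gamma>1$ and $k_0$, independent of $n$, such that
$$|b_i|\le\Gamma^{i-k}|b_k|\qquad\text{for active } i\le k\text{ with }k\ge k_0.\tag{11}$$
Set $K:=1/(1-1/\Gamma)$, $\alpha:=\eta/(12K^3)$ and $B:=\alpha/(128t_n)$. Choose $\zeta$ so that $|b_n|=B$. Then (6) and (11) give $|\xi_{k,3}|\le4B$ for all $k\le n$.

Call an active $j$ *late* if $|b_j|\ge\varepsilon$. By (11), late indices satisfy $j\ge n-O(\log n)$. Put $s_j:=\alpha|b_j|$ for late $j$, and $s_j:=0$ otherwise.

**The first two coordinates.** By (7), $\xi_{k,1}=1/t_k-\varepsilon P_k$ and $\xi_{k,2}=\varepsilon P_k-Q_k$, where
$$P_k:=\frac1{t_k}\sum_{j<k\text{ passive}}\omega_{k,j}\le4t_k,\qquad Q_k:=\frac1{t_k}\sum_{j<k\text{ active}}\omega_{k,j}s_j\le4\sum_{j<k\text{ active}}s_j .$$
For active $k$ we have $t_{k+2}P_{k+2}-t_kP_k=t_k+2t_{k+1}+t_{k+2}-2$. It follows that $P_k\sim k$ and $P_{k+2}-P_k\to2$ along active indices. So for large $n$, every late $j$ and every active $i$ satisfy
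$$P_j\ge t_n,\qquad P_i-P_j\le2\max\{i-j,0\}.\tag{12}$$

**The function.** Let $v_k:=x_k-y_{k+1}/\ell$, so that $v_{k,3}=\eta b_k$ for active $k$. Let $p:=\varepsilon(-1,1,0)$, the value of $y_{k+1}$ at passive $k$. Take $\Psi$ in (8) to be the maximum of $0$, $\langle p,v\rangle$, and the functions
$$A_j(v):=b_jv_3-\tfrac\eta2b_j^2+s_j(v_2-v_{j,2}),\qquad j\text{ active}.$$
By (9), it suffices to show that the zero function attains the maximum at $0$, that $\langle p,\cdot\rangle$ attains it at passive $v_i$, and that $A_i$ attains it at active $v_i$.

Using $\varepsilon P_i\le1/(4t_i)$ and $1/\ell<2$, we obtain
$$\langle p,v_i\rangle=\varepsilon\big(1/t_i-2\varepsilon P_i+Q_i-2\varepsilon/\ell\big)\ge\varepsilon/(4t_n)\qquad(i\text{ passive}),$$
$$\langle p,v_i\rangle=-\varepsilon\big(1/t_i-2\varepsilon P_i+Q_i+s_i/\ell\big)<0\le\tfrac\eta2b_i^2=A_i(v_i)\qquad(i\text{ active}).$$
It remains to check, for each active $j$, that

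- (a) $A_j(0)\le0$;
- (b) $A_j(v_i)\le\varepsilon/(4t_n)$ for passive $i$;
- (c) $s_j(v_{i,2}-v_{j,2})\le\frac\eta2(b_i-b_j)^2$ for active $i\ne j$, which is equivalent to $A_j(v_i)\le A_i(v_i)$.

If $j$ is not late, then $s_j=0$, so (a) and (c) are immediate. Also $A_j(v_i)\le4\varepsilon B$ for passive $i$, which gives (b).

Now let $j$ be late. By (11), $Q_j+s_j/\ell\le4\alpha K|b_j|$. This quantity and every $Q_i$ are at most $4\alpha KB\le1/(64t_n)$. By (12), $v_{j,2}\ge3/(64t_n)$, which gives (a). For passive $i$ we have $v_{i,2}\le Q_i\le1/(64t_n)$, so
$$A_j(v_i)\le|b_j|\big(4B-\alpha/(32t_n)\big)=0,$$
which gives (b).

For (c), put $k:=\max\{i,j\}$. By (11), $|b_i-b_j|\ge|b_k|/K$. If $i>j$, then $\varepsilon(i-j)\le(i-j)\Gamma^{j-i}|b_i|\le K|b_i|$. So (12) yields $v_{i,2}-v_{j,2}\le6K|b_k|$ in either order, and
$$s_j(v_{i,2}-v_{j,2})\le6\alpha Kb_k^2=\frac{\eta b_k^2}{2K^2}\le\frac\eta2(b_i-b_j)^2 .$$

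Thus OGM′ follows the prescribed trajectory. We get $f(y_N)\ge qB^2/2$ with $R^2\le2$, and $B$ is of order $1/N$. This completes the proof of Theorem 1. ∎

## 4 Restarting Schemes

This section studies the three schemes of [1] in turn. We take $\bar\sigma=1$ until Sec. 4.3.

### 4.1 Function Scheme

**Theorem 2.** *With FR, $E_N^{\rm best}=\Theta(N^{-3})$ for every $q\in(0,1)$. For the function*
$$f(x)=\tfrac q2x^2+(1-q)\log\cosh x\in\mathcal F_{q,1}$$
*and $x_0=1/4$, no restart ever occurs and $f(y_k)=\Theta(k^{-6})$.*

Up to a constant, this $f$ is a regularized logistic loss for two symmetric samples.

*Proof.* FR does not fire along (10), which gives the lower bound.

For the upper bound, split the first $N$ iterations into epochs of lengths $n_1,\dots,n_J$, truncating the last. If some $n_j\ge N/4$, apply Lemma 2 and (4). Otherwise put $\nu:=q^{3/2}/28$. By (4), an epoch of length $n$ multiplies the distance to $x_*$ by at most $1/(1+\nu n)$. To see this, use the first bound in (4) for $n\le4/\sqrt q$ and the second for larger $n$. Since $\sum_{j<J}n_j\ge3N/4$ and every $n_j<N/4$,
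$$\prod_{j<J}(1+\nu n_j)\ge\nu^2\sum_{i<j<J}n_in_j\ge\tfrac3{16}\nu^2N^2 .$$
So the first primary iterate of the last epoch has error at most $CR^2/(\nu N)^4$.

For the example, $x^+=\ell(x-\tanh x)$ is odd and increasing, and $0<x^+\le x^3/3$ for $x>0$. Suppose $0<\xi_j\le1/(4t_j)$ for $j<k$. Then
$$0\le\sum_{j<k}\omega_{k,j}a_j\le\tfrac1{48}\sum_jt_j^{-2}\le\tfrac1{16}.$$
By (7) and induction, $3/16\le t_k\xi_k\le1/4$ for the unrestarted method. By (6), $\xi_k$ strictly decreases. Hence $f(y_{k+1})=f(a_k)$ strictly decreases, and FR never fires. Finally, $a_k=\Theta(k^{-3})$. ∎

### 4.2 Gradient Scheme

In the last example, $g_k$ and $\Delta_k$ have the same sign for $k\ge1$, so GR would fire at once. This difference between the two tests is general.

**Theorem 3.** *With GR, every $f\in\mathcal F_{q,1}$ and every $N\ge0$ satisfy*
$$f(y_{N+1})-f(x_*)\le R^2\exp\big(-cq^3N/\log(2/q)\big).$$

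*Proof.* **Decay within an epoch.** In an epoch of length $n$ we have $\langle g_k,\Delta_k\rangle\le0$ for $1\le k<n$. So (1) gives $h_{k-1}-h_k\ge\frac m2\|\Delta_k\|^2$. Step 4 can be written as
$$g_{k+1}+\gamma_kg_k=\beta_k\Delta_k-\Delta_{k+1}.$$
For $1\le k\le n-2$, take the inner product with $y_{k+1}$. Since $\langle g_{k+1},y_{k+1}\rangle\ge e_{k+1}$ and $\gamma_k\ge\frac12$,
$$e_{k+1}+\tfrac12e_k\le\tfrac m2\|y_{k+1}\|^2+\tfrac1m\big(\|\Delta_k\|^2+\|\Delta_{k+1}\|^2\big).$$
Therefore $h_{k+1}\le e_{k+1}\le2q^{-2}(h_{k-1}-h_{k+1})$. Iterating and using (2) gives
$$\Phi(x_j)\le Cq^{-3}e^{-cq^2j}h_1\qquad(3\le j<n).\tag{13}$$

**Crossing a restart.** We now count iterations globally. Let
$$M_k:=\max_{k-2\le i\le k}\sqrt{\Phi(x_i)}\quad(k\ge2),\qquad M_0=M_1:=R .$$
For $k\ge2$, two applications of step 4, together with (2), give
$$\|x_{k+1}-\gamma_k\gamma_{k-1}x_{k-1}\|\le3\|y_{k+1}\|+4\|y_k\|+\|y_{k-1}\|\le8\sqrt2\,M_k .$$
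The function $\sqrt\Phi$ is $2^{-1/2}$-Lipschitz, and $\Phi(sx)\le\Phi(x)$ for $0\le s\le1$. Thus $M_{k+1}\le9M_k$.

If an epoch starts at iteration $k$, then $\gamma_k=1/t_1<2/3$. The same argument then gives $\sqrt{\Phi(\frac32x_{k+1})}\le13M_k$. By convexity,
$$h_{k+1}\le\langle x_{k+1},\nabla\Phi(x_{k+1})\rangle\le2\Phi(\tfrac32x_{k+1})\le338M_k^2 .$$
The bounds on $M_{k+1}$ and $h_{k+1}$ also hold for $k\le1$, because all $\|x_i\|\le R$. Combining them with (13), an epoch of length $n$ that starts at iteration $k$ satisfies
$$M_{k+j}^2\le Cq^{-3}e^{-cq^2j}M_k^2\qquad(0\le j\le n).\tag{14}$$

**Conclusion.** Suppose $J$ restarts occur before iteration $N$. We have $f(y_{N+1})\le M_N^2$ and $f(y_{N+1})\le\frac12\|x_N\|^2$. So (14) and (4) give
$$f(y_{N+1})\le R^2\min\big\{(Cq^{-3})^{J+1}e^{-cq^2N},\ \tfrac12e^{-qJ/3}\big\}.$$
Use the first term if $(J+1)\log(Cq^{-3})\le cq^2N/2$, and the second otherwise. ∎

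This result does not extend to the secondary sequence. On $x^2/2$, GR never fires and $x_k=(-1)^kx_0/t_k$.

### 4.3 Adaptive Decrease of $\gamma$

GD$\gamma$ makes both sequences converge linearly, and it needs no restart to do so.

**Theorem 4.** *Let $\bar\sigma<1$, and use FR, GR or no restart. For every $f\in\mathcal F_{q,1}$ and $k\ge0$,*
$$f(y_{k+1})-f(x_*)\le f(x_k)-f(x_*)\le\tfrac12\|x_k-x_*\|^2\le\tfrac12R^2\exp\big(-(1-\bar\sigma^2)q^2k/18\big).$$

*Proof.* It suffices to prove the last inequality within one epoch, since the factors multiply. Put $\delta:=1-\bar\sigma^2$, and let $k\ge1$ be an iteration of the epoch. From $h_k\le\|g_k\|^2/m$,
$$V_{k+1}\le4\|G_k\|^2/q+2\|w_k\|^2 .$$

If $\sigma_k\le\bar\sigma$, then (3) gives $V_{k+1}\le\frac4{\delta q}(V_k-V_{k+1})$.

Otherwise $\sigma_k=\sigma_{k-1}=1$ and $\langle G_k,G_{k-1}\rangle\ge0$. Then (3) gives
$$\|G_k\|^2\le\|G_k+G_{k-1}\|^2=\|w_{k-1}-w_k\|^2\le(V_{k-1}-V_{k+1})/q,$$
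and so $V_{k+1}\le5q^{-2}(V_{k-1}-V_{k+1})$.

In both cases $V_{k+1}\le V_{k-1}/(1+\delta q^2/5)$. Hence $V_k\le R^2e^{-\delta q^2k/18}$ for $k\ge2$. Now apply the second bound in (4) when $k\ge2/\sqrt q$, and the first when $1\le k<2/\sqrt q$. ∎

## 5 Proposed Adaptive Scheme for OGM

The linear rates of Sec. 4 are not accelerated, and they come without the optimal bound of OGM. That bound is
$$f(\hat x_N)-f(x_*)\le\frac{R^2}{2\theta_N^2},\qquad\theta_N:=\tfrac12\Big(1+\sqrt{1+8t_{N-1}^2}\Big),\tag{15}$$
for the output $\hat x_N$ after $N$ gradient evaluations [5]. No deterministic first-order method has a better bound in high dimension [6].

This section obtains (15) and acceleration together. On a strongly convex function, averaging recent iterates yields a guarantee that is ahead of the OGM schedule. The iterations saved in this way can be given to any other method. From now on, $f\in\mathcal F_{0,1}$ has a minimizer, and $t_k$ denotes the sequence without resets.

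### 5.1 Certificates

Call $(\tau,y,z)$, with $\tau\ge0$, a *certificate* if
$$4\tau^2\big(h(y)-f(x_*)\big)+\|z-x_*\|^2\le R^2 .$$
The triple $(0,x_0,x_0)$ is one, with its first term read as zero. Strengthening such inequalities at run time is the idea behind [16, 17]. Our additions are an improvement by a guaranteed factor (Lemma 3) and its use to pay for unrelated queries. We need four operations.

**OGM step.** Given a certificate, set
$$\tau'=\tfrac12\big(1+\sqrt{1+4\tau^2}\big),\quad x=(1-1/\tau')y+z/\tau',\quad y'=x^+,\quad z'=z-2\tau'\nabla f(x).$$
The definition of $h$ gives $h(y)\ge h(x^+)+\langle\nabla f(x),y-x^+\rangle$ for every $y$. So the proof of (3), with $\sigma=1$ and $m=0$, shows that $(\tau',y',z')$ is a certificate.

**Output.** Let $\theta\ge1$ solve $\theta^2-\theta=2\tau^2$, and put $\hat x:=(1-1/\theta)y+z/\theta$. As in [5],
$$f(\hat x)-f(x_*)\le R^2/(2\theta^2).\tag{16}$$
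Indeed, write $g=\nabla f(\hat x)$. Add $h(y)\ge h(\hat x^+)+\langle g,y-\hat x^+\rangle$ and $0\ge h(\hat x^+)-\langle g,\hat x^+\rangle$ with weights $2\tau^2$ and $\theta$. The result is
$$2\tau^2h(y)\ge\theta^2f(\hat x)+\tfrac12\theta^2\|g\|^2-\theta\langle g,z\rangle\ge\theta^2f(\hat x)-\tfrac12\|z\|^2 .$$
Computing $\hat x$ needs no gradient evaluation.

**Certificate from an arbitrary query.** For any $x$ with $g:=\nabla f(x)\ne0$, the triple
$$\big(\tau,\ x^+,\ x_0^+-2\tau^2g\big),\qquad 2\tau^2:=\frac{\|g_0\|^2}{\|g\|\,\big(2\|x^+-x_0^+\|+\|g_0\|\big)},\tag{17}$$
is a certificate, where $g_0=\nabla f(x_0)$. To check this, use $h(x^+)\le\langle g,x^+\rangle$ and $\|x_0^+\|^2\le R^2-\|g_0\|^2$. They give
$$4\tau^2h(x^+)+\|x_0^+-2\tau^2g\|^2\le R^2-\|g_0\|^2+4\tau^2\langle g,x^+-x_0^+\rangle+4\tau^4\|g\|^2\le R^2 .$$
If $f\in\mathcal F_{q,1}$ and $\|g\|\le qR$, then $qR\le\|g_0\|\le R$ and $\|x^+-x_0^+\|\le2R$. In that case
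$$\tau^2\ge\frac{q^2R}{10\|g\|}.\tag{18}$$

**Certificate from a block.** Start from a certificate $(\tau_0,y_1,z_1)$, and put $T:=\tau_0$ and $W:=1+\lfloor T/100\rfloor$. A *block* consists of $2W-1$ consecutive OGM steps. Its $j$th step evaluates a gradient $g_j$ and produces $(\tau_j,y_{j+1},z_{j+1})$. Let $\varphi_j:=1-|j-W|/W$ and $S:=\sum_j\varphi_j\tau_j$. Define $\bar y$, $\bar z$ and $\rho$ by
$$\bar y:=\frac{\sum_j\varphi_j\tau_j^3y_{j+1}}{\sum_j\varphi_j\tau_j^3},\qquad H(u):=\frac1S\sum_j\varphi_j\Big(\tau_j\|z_{j+1}-u\|^2-2\tau_j^3\langle g_j,y_{j+1}-u\rangle\Big)=\|u-\bar z\|^2-\rho .$$
All three can be computed from running sums.

**Lemma 3.** *If $\rho\le\|\bar z-x_0\|^2/10$, then $(1.16\,T,\ \bar y,\ 0.9\bar z+0.1x_0)$ is a certificate. There is an absolute constant $C_0\ge100$ such that this test holds whenever $f\in\mathcal F_{q,1}$ and $T\ge C_0/\sqrt q$.*

*Proof.* Add the certificates with weights $\varphi_j\tau_j/S$ and the inequalities $h(y_{j+1})\le\langle g_j,y_{j+1}\rangle$ with weights $2\varphi_j\tau_j^3/S$. Convexity of $h$ gives
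$$6T^2h(\bar y)+\|\bar z\|^2-\rho\le R^2 .$$
Average this with $\|x_0\|^2=R^2$, using weights $0.9$ and $0.1$:
$$5.4\,T^2h(\bar y)+\|0.9\bar z+0.1x_0\|^2+0.09\|\bar z-x_0\|^2-0.9\rho\le R^2 .$$
Since $4(1.16)^2<5.4$, the first claim follows.

For the second claim, let $T\ge1/\sqrt q$ and $D:=R/\sqrt q$. All implied constants below are absolute. We have $\tau_j=O(T)$, $T/100\le W=O(T)$ and $S\ge T^2/100$. The certificates give $\|z_j\|\le R$ and $\|y_j\|\le D/T$.

*Bound on $\bar z$.* Put
$$w_j:=\tfrac12(z_j+z_{j+1})=\tau_jy_{j+1}-(\tau_j-1)y_j .$$
In a sum of consecutive $w_j$, the two boundary terms are $O(D)$, and each of the $O(T)$ interior $y_j$ has a coefficient in $[0,1]$. So every such sum is $O(D)$, and hence so is every sum of consecutive $z_j$. Using $2\tau_jg_j=z_j-z_{j+1}$ and $\varphi_0=\varphi_{2W}=0$,
$$S\bar z=\sum_{j=1}^{2W-1}\varphi_j\tau_jz_{j+1}-\frac12\sum_{j=1}^{2W}\big((\varphi_j-\varphi_{j-1})\tau_{j-1}^2+\varphi_j\tau_j\big)z_j .$$
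Both coefficient sequences, extended by zero, have total variation $O(T)$. Summation by parts gives $\|\bar z\|=O(D/T)$.

*Bound on $\rho$.* Let $\Pi_j:=\tau_{j-1}^2\langle z_j,y_j\rangle=O(TRD)$. From $\tau_j^2y_{j+1}=\tau_{j-1}^2y_j+\tau_jw_j$ we obtain a discrete form of the virial identity:
$$2\tau_j^3\langle g_j,y_{j+1}\rangle=\Pi_j-\Pi_{j+1}+\tau_j\langle z_j,w_j\rangle .$$
Since $\langle z_j,w_j\rangle\le\frac34\|z_j\|^2+\frac14\|z_{j+1}\|^2$, another summation by parts gives
$$SH(0)\ge\tfrac34\sum_j\varphi_j\tau_j\big(\|z_{j+1}\|^2-\|z_j\|^2\big)-\sum_j\varphi_j(\Pi_j-\Pi_{j+1})\ge-O(TRD).$$

Hence $\rho=\|\bar z\|^2-H(0)\le CR^2/(\sqrt q\,T)$, while $\|\bar z-x_0\|\ge R\big(1-C/(\sqrt q\,T)\big)$. The test therefore holds once $\sqrt q\,T$ is large enough. ∎

### 5.2 The Algorithm and Its Rates

Alg. 2 runs a second first-order method, the *guest*, which starts at $x_0$ and sees only the answers to its own queries.

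> **Algorithm 2.** Start with $(\tau,y,z)=(0,x_0,x_0)$. Let $k$ be the number of gradients evaluated so far. Repeat:
> 1. If $\tau\ge t_k$, let the guest make its next query, and form the certificate (17).
> 2. Otherwise run a block, and form the certificate of Lemma 3 if its test holds.
> 3. Of the current certificate and any new one, keep the one with larger $\tau$.
>
> After $N$ evaluations, also inside a block, the output $\hat x_N$ is the point $\hat x$ of the current certificate. If a zero gradient is found, stop and output that point.

For acceleration we need a guest with the following property, for some constants $C_{\rm g},c_{\rm g}>0$.

**(G)** For every $q>0$, $f\in\mathcal F_{q,1}$ and $n\ge1$, one of the first $n$ queries has $\|\nabla f\|\le C_{\rm g}Re^{-c_{\rm g}\sqrt q\,n}$.

The doubling strategy of [12, 13] provides such a guest without knowledge of $q$. After $n$ steps from a point $u$, the method OGM-G [23] reaches a point $u'$ with
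$$\|\nabla f(u')\|^2\le\frac{4(f(u)-f(x_*))}{(n+1)^2}\le\frac{2\|\nabla f(u)\|^2}{q(n+1)^2}.$$
Start with $u=x_0$ and $n=1$. Replace $u$ by $u'$ if the gradient norm has halved, and double $n$ otherwise. Then $n<6/\sqrt q$ throughout, and all failed rounds together cost $O(1/\sqrt q)$ queries. So (G) holds. It still holds if these queries alternate with those of a heuristic such as Alg. 1.

**Theorem 5.** *For any guest, Alg. 2 satisfies the optimal bound (15) for every $f\in\mathcal F_{0,1}$ with a minimizer and every $N\ge1$. If the guest satisfies (G) and $f\in\mathcal F_{q,1}$ with $q>0$, then*
$$f(\hat x_N)-f(x_*)\le R^2\min\Big\{\frac1{2\theta_N^2},\ \frac{C_1}{q^2}\,e^{-c_1\sqrt q\,N}\Big\}.$$
*Moreover, all but at most $C_1q^{-1/2}\log(2/q)$ queries of the entire run belong to the guest. The constants $C_1,c_1>0$ depend only on $C_{\rm g}$ and $c_{\rm g}$.*

*Proof.* After $k$ evaluations we always have $\tau\ge t_{k-1}$. An OGM step preserves this because $\tau'$ increases with $\tau$, and a guest query is made only when $\tau\ge t_k$. Thus (16) gives (15).

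Let $q>0$ and $k_1:=2C_0/\sqrt q$. A block that starts after $k\ge k_1$ evaluations has $C_0/\sqrt q\le t_{k-1}\le T<t_k$. It uses at most $0.03T$ queries, and by Lemma 3 it ends with $\tau\ge1.16T$. Since $t_{k+i}\le T+1+i$, the next $0.12T$ queries or more go to the guest. Blocks that start earlier use at most $2k_1$ queries in total. So for $N\ge7k_1$, the guest receives at least $(0.97N-2k_1)/2\ge N/3$ of the first $N$ queries.

The parameter $\tau$ never decreases. By (G) and (18), after $N\ge7k_1$ evaluations,
$$\tau^2\ge\frac{q^2}{10C_{\rm g}}e^{c_{\rm g}\sqrt q\,N/3}\qquad\text{provided}\qquad C_{\rm g}e^{-c_{\rm g}\sqrt q\,N/3}\le q.\tag{19}$$
With (16) and $\theta^2\ge2\tau^2$, this gives the linear bound. If the proviso fails or $N<7k_1$, the linear bound follows from (15) after enlarging $C_1$.

Finally, (19) gives $\tau\ge N+1\ge t_N$ for all $N$ beyond a constant multiple of $q^{-1/2}\log(2/q)$. No block starts after that. ∎

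In particular, for $\epsilon\le1/2$, Alg. 2 reaches error $\epsilon R^2$ within $O\big(q^{-1/2}\log(1/\epsilon)\big)$ gradient evaluations. This follows from the first term of the minimum when $\epsilon\ge q$, and from the second otherwise. With the guest above, the method uses no function values, stores a constant number of vectors, and needs none of $\mu$, $R$ and $N$.

## 6 Conclusions

We showed that the overshoot of OGM affects its primary sequence on nonquadratic functions. Once the condition number exceeds $2$, strong convexity does not improve the worst-case order of the last iterate at all. The three schemes of [1] differ sharply: function restart does not give linear convergence, gradient restart gives it for the primary sequence, and decreasing $\gamma$ gives it for both sequences. We also showed that the exactly optimal convex bound is compatible with accelerated linear convergence for unknown $\mu$.

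Our lower bounds concern the step size $1/L$ with which OGM is defined, and they use functions whose curvature reaches $L$. We did not optimize the powers of $q$ in Theorems 3 and 4, or the large constants in Theorem 5. The exact order of the last iterate under function restart remains open, as do the corresponding questions for the proximal version of OGM.
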